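# Contextual Bandit Algorithms with Truthfulness Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exp4.P algorithm raises an expert's weight for recommending unpopular actions. An expert who wants to be followed can therefore profit from advice it believes is bad. We ask what regret is possible if honest advice must maximize each expert's chance of being followed on every later round.

With $N$ experts, $K\ge3$ actions, $T$ rounds, and beliefs that are independent across rounds, the answer is
$$\min\{T,\ \sqrt{NT},\ K^{1/3}T^{2/3}\},$$
up to a factor $O(\ln NT)$. With many experts, truthfulness thus cancels the whole advantage of Exp4.P over $\epsilon$-greedy.

This cost comes from bandit feedback. With full information, we give an exactly truthful algorithm with regret $O(\ln N\sqrt{T\ln NT})$. The best previous bound we know of is $\tilde O(\sqrt{NT})$.

## 1 INTRODUCTION

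Experts often have interests of their own. A news portal, for example, may take article suggestions from several vendors and hand each visit to one of them. The portal wants clicks, while each vendor wants traffic.

Formally, on each of $T$ rounds, $N$ experts give advice about $K$ actions. The learner either follows one expert or explores uniformly at random, and sees only the reward of the action taken. Its regret is its shortfall against the best expert.

Exp4.P (Beygelzimer et al., 2011) is a learner of this kind. With high probability its regret is $O(\sqrt{KT\ln N})$, compared with $O(T^{2/3}(K\ln N)^{1/3})$ for $\epsilon$-greedy methods. It gives an expert who recommends action $j$ a bonus proportional to $1/p_j$, where $p_j$ is the probability that $j$ is played. The bonus is there to control variance. But it is paid whatever the reward, so it is also a payment for dissent. Can the guarantee be kept without giving experts a reason to lie?

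This paper shows that it cannot, and determines what can be kept. Call an algorithm *truthful* if honest advice maximizes each expert's chance of being followed on every later round.

- Every truthful algorithm has regret $\Omega(\min\{T,\sqrt{NT},K^{1/3}T^{2/3}\})$. For $N\ge T^2$, the last term improves to $T^{2/3}(K\ln N)^{1/3}$ (Theorem 6).
- Truthful algorithms match this bound up to a factor $O(\ln NT)$ (Theorems 3 and 7).
- If all rewards are revealed, a truthful algorithm has regret $O(\ln N\sqrt{T\ln NT})$ (Theorem 3).

Beygelzimer et al. argue that exploration costs only a factor of $K$ in experience relative to supervised learning. For truthful learning with many experts, it changes the exponent: accuracy $\epsilon$ takes about $K/\epsilon^3$ rounds instead of $1/\epsilon^2$.

Our algorithms have two limitations. Like earlier exactly truthful mechanisms, they assume that an expert regards different rounds as independent. Also, although the main algorithm runs in expected polynomial time, its constants and its exponent are far from practical.

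**Related work:** Roughgarden and Schrijvers (2017) and Freeman et al. (2020) studied forecasters who care about their weight on the next round. For such myopic experts under bandit feedback, Mortazavi et al. (2024) proved a $T^{2/3}$ lower bound for one algorithm, and Zimmert and Marinov (2024) obtained regret $\tilde O(\sqrt{NT})$.

Experts who look further ahead are harder to handle. Frongillo et al. (2021) obtained logarithmic dependence on $N$, but with only approximate truthfulness. The closest work to ours is that of Komiyama et al. (2025), which builds on the event lotteries of Witkowski et al. (2023). Their exactly truthful algorithms have regret $\tilde O(\sqrt{NT})$ with full information, and $\tilde O(N^{1/3}T^{2/3})$ when only the selected expert is scored. Our algorithms apply to their forecasting model and improve both bounds.

A $T^{2/3}$ price of truthfulness also appears in deterministic pay-per-click auctions (Babaioff et al., 2009; Devanur and Kakade, 2009), where agents report bids. Recent work on such auctions gives optimal ex-post monotone bandit allocation rules (arXiv:2612.32604). Our Theorem 7 is close in spirit to that work and may overlap with it.

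Several of our tools are borrowed. Extrapolating to zero noise is Richardson's method, used in statistics by Cook and Stefanski (1994). Letting one agent absorb an imbalance is familiar in mechanism design (Faltings, 2004). Dughmi et al. (2017) used Bernoulli factories to keep incentives exact under sampling.

**Possible Approaches for a Truthful Algorithm**

Three natural attempts show the difficulty, even with full information.

**Strategy 1:** Make the weight update affine in the current rewards, as Freeman et al. do. Later weights then contain products of an expert's reward with its rivals' rewards from the same round. The value of being right depends on who else was right, and this distorts the advice.

**Strategy 2:** Score only one random expert on each round. The products disappear, but each expert is judged on $T/N$ rounds, which leads to regret of order $\sqrt{NT}$.

**Strategy 3:** Split the rounds separately for each expert. Compute its probability from its own rewards on one part and its rivals' rewards on the other. Now the $N$ numbers need not sum to one, and normalizing brings the products back.

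We repair Strategy 3. A signed combination of sampling rates makes the sum extremely close to one, and a designated expert, also scored on rounds of its own, absorbs the remainder.

## 2 PROBLEM SETTING AND NOTATION

Assume $N,T\ge2$. On round $t$, the world fixes rewards $r(t)\in[0,1]^K$, and each expert $i\in\{1,\dots,N\}$ submits a distribution $\xi^i(t)$ over the actions. We call these the *data* of the round. Expert $0$ is not strategic, and always advises the uniform distribution.

The learner $A$ selects $I_t\in\{0,\dots,N\}$, draws $j_t$ from $\xi^{I_t}(t)$, and observes $r_{j_t}(t)$. With *full information* it observes all of $r(t)$. Let
$$y_i(t)=\xi^i(t)\cdot r(t),\qquad G_{\max}=\max_{i\ge1}\sum_ty_i(t),\qquad G_A=\sum_tr_{j_t}(t).$$
The regret is $G_{\max}-G_A$. Bounds on expected regret refer to data fixed in advance. Our high probability bounds allow the data to depend on the past.

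A *belief* of expert $i$ is a distribution over the rewards and the other experts' advice, under which different rounds are independent of each other and of the learner's coins. Any correlation within a round is allowed. A *strategy* chooses $\xi^i(t)$ using everything that happened before round $t$. Advice is *honest* if it is supported on actions that maximize $\mathbf E[r_j(t)]$ under the belief.

An algorithm is **truthful** if, for every $i\ge1$, every belief and every $t$, the strategies that maximize $\Pr[I_t=i]$ are exactly those that are almost surely honest before round $t$.

Our algorithms keep a state. The law of $I_t$ depends only on the current state, and the law of the next state depends only on the current state and data. Call such an algorithm *separated* if the following holds for all $i\ge1$ and $u<t$. From any state at the start of round $u$, with any fixed data on rounds $u,\dots,t-1$,
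$$\Pr[I_t=i]=\alpha+\beta\,y_i(u),$$
where $\alpha$ does not depend on $\xi^i(u)$, and $\beta>0$ does not depend on the data of round $u$.

**Lemma 1.** *A separated algorithm is truthful.*

*Proof.* Fix a strategy and a deterministic honest sequence $\xi^*$. Let hybrid $u$ follow the strategy through round $u$ and follow $\xi^*$ afterward. Hybrid $0$ is $\xi^*$, and hybrid $t-1$ has the same $\Pr[I_t=i]$ as the strategy.

Compare hybrids $u-1$ and $u$. Condition on the history before round $u$, on the strategy's advice $\xi^i(u)$, and on the data after round $u$. This fixes $\beta$. It does not change the law of the rewards and rival advice on round $u$, so $\alpha$ has the same mean under both hybrids. Hybrid $u-1$ therefore exceeds hybrid $u$ by
$$\mathbf E\big[\beta\,(\xi^*(u)-\xi^i(u))\cdot\mathbf E[r(u)]\big].$$
This is nonnegative, and is zero exactly when $\xi^i(u)$ is almost surely honest. Summing over $u<t$ proves the lemma. ∎

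The same proof works when experts report forecasts and $y_i(t)\in[0,1]$ is a strictly proper score. This is the model of Komiyama et al.

## 3 A GENERAL RESULT FOR SUBSAMPLED SUMS

We first show that extrapolation almost erases the effect of how a sample is split. Fix an integer $q$ with $2\le q\le T$, and set
$$D=\lceil20\ln(NT)\rceil,\qquad v=10^{10}q^2D,\qquad\tau=(NT)^{-10}.$$
For a list $s=(s_1,s_2,\dots)$ of at most $T$ vectors in $[0,1]^N$, let $x(s)=v\mathbf 1+\sum_us_u$.

Let $J$ be a set of at most two experts, and let $s_u^{-J}$ be $s_u$ with the coordinates in $J$ set to zero. For $z\in[3,4]$, define $\hat x=v\mathbf 1+\sum_uY_u$, where the $Y_u$ are independent and
$$Y_u=\begin{cases}z\,e_k&\text{with probability }s_{u,k}/z,\text{ for each }k\in J,\\ z\,s_u^{-J}&\text{with probability }1/z,\\ 0&\text{otherwise.}\end{cases}$$
Then $\hat x$ has mean $x(s)$, and a round that counts for a member of $J$ counts for nobody else.

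We extrapolate to the impossible value $z=0$. For $l=0,\dots,D$, let $z_l=3+l/D$ and $c_l=\prod_{m\ne l}z_m/(z_m-z_l)$. Define
$$\mathcal E^J_sg=\sum_{l=0}^Dc_l\,\mathbf E_{z_l}[g(\hat x)],\qquad\mathcal E_s=\mathcal E_s^{\emptyset}.$$

For $y\in[v,v+4T]^N$, let
$$U_y=\{w\in\mathbb C^N:|w_k-y_k|\le y_k/(10q)\text{ for all }k\}.$$
Call $g$ *admissible* if it is holomorphic near the union of these sets, real at real points, and bounded on the union by $H=2N(v+4T)$.

**Theorem 2.** *Let $g$ be admissible and let $x=x(s)$.*

*(a) For every $J$, $\ |\mathcal E^J_sg-\mathcal E_sg|\le\tau$.*

*(b) $|\mathcal E_sg-g(x)|\le\frac1{40}\sup_{U_x}|g-g(x)|+\tau$.*

*(c) If the list $s'$ is $s$ with one more vector $h$, and $h\cdot\nabla g$ is admissible, then*
$$|\mathcal E_{s'}g-\mathcal E_sg-\mathcal E_s(h\cdot\nabla g)|\le\tau.$$

*Proof.* We begin with polynomials. Write $\Delta_hg(w)=(g(w+zh)-g(w))/z$. By independence,
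$$\mathbf E_z[g(\hat x)]=\Big[\prod_u\Big(1+\sum_{k\in J}s_{u,k}\Delta_{e_k}+\Delta_{s_u^{-J}}\Big)g\Big](v\mathbf 1).\tag{1}$$
The operator $\Delta_h$ maps polynomials in $(w,z)$ to polynomials without raising their total degree. At $z=0$ it becomes $h\cdot\nabla$. So if $Q$ has degree $d\le D$, then $\mathbf E_z[Q(\hat x)]$ is a polynomial in $z$ of degree at most $d$, and
$$\mathcal E^J_sQ=\Big[\prod_u(1+s_u\cdot\nabla)Q\Big](v\mathbf 1).$$
Hence (a) and (c) hold for $Q$ with no error.

For $d\ge1$, the Lagrange weights for evaluating at $0$ from the nodes $3+l/d$, $0\le l\le d$, have total absolute value at most
$$\sum_{l=0}^d\frac{(4d)^d}{l!\,(d-l)!}=\frac{(8d)^d}{d!}\le22^d.$$
Consequently,
$$\sum_l|c_l|\le22^D,\qquad|\mathcal E_sQ|\le22^d\max_{z\in[3,4]}\big|\mathbf E_z[Q(\hat x)]\big|.\tag{2}$$

Next we bound the noise. Since $Y_{u,k}\in[0,4]$, and $e^a\le1+a+a^2$ for $|a|\le1$,
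$$\mathbf E\,e^{\theta(\hat x_k-x_k)}\le e^{4\theta^2x_k}\qquad\text{for }|\theta|\le1/4.$$
Take $\theta=\pm\mu/x_k$ with $\mu=\sqrt{vD}/2$. Then $M_0=\max_k|\hat x_k-x_k|/x_k$ satisfies $\mathbf E\,e^{\mu M_0}\le2Ne^D\le e^{2D}$. The inequality $a^D\le(D/e\mu)^De^{\mu a}$ gives $\mathbf EM_0^D\le(2e\sqrt{D/v})^D$.

Now take a center $y\in[v,v+T]^N$ with $y-x\in[0,1]^N$, and put
$$M=10q\max_k\frac{|\hat x_k-y_k|}{y_k}\le10q\Big(M_0+\frac1v\Big).$$
By the choice of $v$,
$$\mathbf EM^d\le10^{-3d}\qquad\text{for all }d\le D.\tag{3}$$

Let $g_n$ be the homogeneous part of degree $n$ in the Taylor series of $g$ at $y$. Cauchy's estimate on the complex line through $y$ and $\hat x$ gives $|g_n(\hat x)|\le HM^n$. So $Q=\sum_{n<d}g_n$ satisfies
$$|g(\hat x)-Q(\hat x)|\le3H(2M)^d.$$
For $M\le1/2$, this follows by summing the tail of the series. For $M>1/2$, use $|g(\hat x)|\le H$ and $M^n\le2^{-n}(2M)^d$. When $d\in\{D-1,D\}$, Eqs. (2) and (3) now give
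$$|\mathcal E^J_s(g-Q)|\le1500H(0.044)^D\le1500He^{-3D}\le\tau/3.\tag{4}$$
The last step uses $1500H\le(NT)^{25}e^D$.

For (a), take $y=x$ and $d=D$, and apply Eq. (4) twice.

For (c), take $y=x(s')$ and $d=D$. Then $h\cdot\nabla Q$ is the Taylor polynomial of $h\cdot\nabla g$ with $d=D-1$, so Eq. (4) applies to all three terms.

For (b), take $y=x$, and let $B$ be the supremum in the statement. Cauchy's estimate for $g-g(x)$ gives $|g_n(\hat x)|\le BM^n$ for $n\ge1$. By Eqs. (2) and (3),
$$|\mathcal E_sQ-g(x)|\le B\sum_{n\ge1}0.022^n\le B/40,$$
and Eq. (4) completes the proof. ∎

## 4 A TRUTHFUL ALGORITHM

Algorithm 1 applies Theorem 2 to the polynomial weights
$$f_i(w)=\frac{w_i^{q-1}}{\sum_kw_k^{q-1}}$$
(see Cesa-Bianchi and Lugosi, 2006). It mixes in a little of a linear wagering rule $W$ (Lambert et al., 2008), which outweighs the errors of order $\tau$.

> **Algorithm 1: Split and Extrapolate**
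>
> **parameters:** $q$ and $\gamma\in(0,1/2]$
>
> **for each** $t=1,\dots,T$
>
> 1. With $s=(s_1,\dots,s_{t-1})$, set
> $$F_i=\mathcal E_s^{\{1,i\}}f_i\quad(i\ge2),\qquad F_1=1-\sum_{i\ge2}F_i,$$
> $$W_i=\frac1N+\frac1{NT}\sum_{u<t}\Big(s_{u,i}-\frac1N\sum_ks_{u,k}\Big),$$
> $$P_i(t)=\Big(1-\frac1T\Big)F_i+\frac1TW_i.$$
> 2. With probability $\gamma$, select $I_t=0$. Otherwise draw $I_t$ from $P(t)$.
> 3. Record $s_{t,i}=\mathbf 1[I_t=0]\,\xi^i_{j_t}(t)\,r_{j_t}(t)$ for each $i$.
>
> With full information, use $\gamma=0$ and record $s_{t,i}=y_i(t)$.

**Theorem 3.** *Algorithm 1 is truthful. With suitable parameters, with probability at least $1-\delta$, its regret is*
$$O\big(K^{1/3}T^{2/3}\ln(NT/\delta)\big)$$
*under bandit feedback, and*
$$O\big(\ln N\sqrt{T\ln(NT)}+\sqrt{T\ln(1/\delta)}\big)$$
*with full information.*

Two lemmas give the theorem. The first shows that the signed combination produces probabilities with exactly the right incentives.

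**Lemma 4.** *For every list $s$, the vector $P(t)$ is a probability distribution with entries at least $1/(2NT^2)$. For each $i$ and $u<t$, we have $P_i(t)=\alpha+\beta s_{u,i}$, where $\alpha$ does not depend on $s_{u,i}$, and $\beta>0$ does not depend on $s_u$.*

*Proof.* For $w\in U_y$ and integers $0\le m\le q$,
$$|(w_k/y_k)^m-1|\le e^{0.1}-1<1/9.\tag{5}$$
Any sum of $m$th powers of coordinates obeys the same relative bound. Thus $|f_i(w)|\le\frac54f_i(y)$. From the formulas
$$\partial_if_i=\frac{(q-1)w_i^{q-2}\sum_{k\ne i}w_k^{q-1}}{(\sum_nw_n^{q-1})^2},\qquad\partial_kf_i=-\frac{(q-1)w_i^{q-1}w_k^{q-2}}{(\sum_nw_n^{q-1})^2}\quad(k\ne i),$$
we also get $|\partial_kf_i(w)|\le2|\partial_kf_i(y)|\le1$ for all $k$. So $f_i$ and $h\cdot\nabla f_i$ are admissible for $h\in[0,1]^N$.

By Theorem 2(b), any admissible $g$ with $|g|\le2g(x)$ on $U_x$ satisfies
$$\mathcal E_sg\ge0.9\,g(x)-\tau.\tag{6}$$
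This applies to $f_i$ and to $\partial_if_i$. Since $\sum_i\mathcal E_sf_i=\mathcal E_s1=1$, Theorem 2(a) gives
$$|F_i-\mathcal E_sf_i|\le N\tau\qquad\text{for every }i,\text{ including }i=1.\tag{7}$$
Hence $F_i\ge-2N\tau$. Also $W_i\ge1/(NT)$, and both $F$ and $W$ sum to one. This proves the first claim.

By Eq. (1), for each $k\in J$, the quantity $\mathcal E_s^Jg$ is affine in $s_{u,k}$ with a slope that does not depend on $s_u$. For $i\ge2$, therefore, $F_i$ has this property in both $s_{u,i}$ and $s_{u,1}$. It follows that $F_1$ has it in $s_{u,1}$.

It remains to check the sign. The slope of $F_i$ is its value at $s_u=e_i$ minus its value at $s_u=0$. Let $s^-$ be the list with $s_u$ deleted. Neither zero vectors nor the order of the list affect $\mathcal E$. So Eq. (7), Theorem 2(c) and Eq. (6) show that the slope is at least
$$\mathcal E_{s^-}(\partial_if_i)-(2N+1)\tau\ge-3N\tau.$$
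The slope of $W_i/T$ is a constant, and is at least $1/(2NT^2)>3N\tau$. ∎

The second lemma bounds the regret on the recorded scores. It is proved in the appendix.

**Lemma 5.** *For any $s_1,\dots,s_T\in[0,1]^N$, with $S=\max_i\sum_ts_{t,i}$,*
$$\sum_ts_t\cdot P(t)\ge S-\frac{4\ln N}{q}(S+v).$$

*Proof of Theorem 3.* The state is the list of recorded scores. With full information, Lemma 4 says directly that the algorithm is separated.

Under bandit feedback with fixed data, the vectors $s_u$ are independent. Moreover $\mathbf E\,s_{u,i}=\gamma y_i(u)/K$, and the joint law of the other coordinates of $s_u$ does not involve $\xi^i(u)$. Taking expectations in Lemma 4 shows that the algorithm is again separated. Lemma 1 gives truthfulness in both cases.

For the regret, suppose we have an estimate $S'$ with $\ln(NT)\le S'\le T$, and set $q=1+\lceil\sqrt{S'/D}\rceil$. Whenever $S=O(S')$, Lemma 5 gives
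$$S-\sum_ts_t\cdot P(t)=O\big(\ln N\sqrt{S'\ln(NT)}\big).\tag{8}$$
With full information, take $S'=T$ and apply Azuma's inequality. If $T<\ln(NT)$, the claimed bound is trivial.

Under bandit feedback, let $\lambda=\ln(NT/\delta)$ and $\gamma=\lambda(K/T)^{1/3}$. If this exceeds $1/2$, the bound is trivial for any parameters. Otherwise take $S'=\gamma T/K\ge\lambda$.

We use the following consequence of Theorem 1 of Beygelzimer et al. Suppose martingale differences are at most $1$ and their conditional variances sum to at most $S'$. Then their sum exceeds $2\sqrt{S'\ln(1/\delta')}+2\ln(1/\delta')$ with probability at most $\delta'$.

The variables $s_{t,i}$ and $s_t\cdot P(t)$ lie in $[0,1]$. Their conditional means are $\frac\gamma Ky_i(t)$ and $\frac\gamma Ky(t)\cdot P(t)$. So with probability $1-\delta/2$, all $N+1$ sums are within $O(\sqrt{S'\lambda})$ of the sums of their conditional means. On this event $S=O(S')$, and Eq. (8) gives
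$$G_{\max}-\sum_ty(t)\cdot P(t)=O\big(\lambda^{3/2}\sqrt{KT/\gamma}\big)=O(\lambda K^{1/3}T^{2/3}).$$
Exploration adds at most $\gamma T=\lambda K^{1/3}T^{2/3}$, and Azuma's inequality adds $O(\sqrt{T\lambda})$. ∎

**Implementation.** We can sample exactly from $P(t)$ without computing it. Replacing each expectation by one sample gives an unbiased estimate $Z_i$ of $P_i(t)$ with $|Z_i|\le B=N\cdot22^D$. Tossing a coin of bias $(1-Z_i/B)/2$ then simulates a coin of bias $(1-P_i(t)/B)/2$.

Huber (2016) turns a coin of unknown bias $p$ into one of bias $Cp$, given that $C>1$ and $Cp\le1-\epsilon$, using $O(C/\epsilon)$ tosses in expectation. Double our coin, complement it, and multiply by $B/2$. This yields bias $P_i(t)/2$, and the lower bound in Lemma 4 supplies the slack needed for the doubling. Finally, propose $i$ uniformly and accept with this coin. Since $B=(NT)^{O(1)}$, the expected time is polynomial.

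## 5 A LOWER BOUND

Beygelzimer et al. defeat one of their naive strategies with a lone good expert among many bad ones. A version of that example defeats every truthful algorithm. We use only the fact that always recommending a strictly worse action cannot increase an expert's expected number of selections.

**Theorem 6.** *Let $K\ge3$, $N\ge64$ and $T\ge4$. For an absolute constant $c>0$, the worst-case expected regret $R$ of any truthful algorithm satisfies*
$$R\ge c\min\Big\{T,\ \sqrt{NT},\ T^{2/3}\big(K\ln(2+N/T)\big)^{1/3}\Big\}.$$

*Proof.* Set
$$m=\Big\lceil\max\Big\{\frac{16T}N,\frac RK\Big\}\Big\rceil,\qquad a=\ln\frac{Nm}T,\qquad\epsilon=\min\Big\{\frac16,\frac1{16}\sqrt{\frac am}\Big\}.$$
Since $R\le T$, we have $m\le T/2$. Also $a\ge\ln\max\{16,N/T\}$.

Consider two worlds, $+$ and $-$. In both, action 1 pays $1/2$ and actions $3,\dots,K$ pay $0$. Action 2 pays independent Bernoulli rewards with mean $1/2\pm\epsilon$. Let $n_i$ count the selections of expert $i$.

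Suppose all $N$ experts always recommend action 1 in world $-$. Then some expert $i$ has $\mathbf E\,n_i\le T/N$. From now on, let this expert always recommend action 2 instead. For an expert who believes in world $-$, that is a lie, so
$$\mathbf E_-n_i\le T/N,\qquad\Pr\nolimits_-[n_i\ge m]\le e^{-a}.$$

Now use the same advice in world $+$. It is honest if $i$ believes in world $+$ and the others believe in world $-$. Relative to expert $i$, selecting expert $0$ loses at least $1/6$ in expectation, and selecting any other expert loses $\epsilon$. Thus
$$\mathbf E_+n_0\le6R,\qquad R\ge\epsilon\,\mathbf E_+[T-n_i].\tag{9}$$

Stop the game when $i$ has been selected $m$ times, or after round $T$ if that never happens. In world $+$, the expected number of plays of action 2 by then is at most $m+6R/K\le7m$. Each such play contributes at most $9\epsilon^2$ to the relative entropy of the stopped history in world $+$ with respect to world $-$. Other plays contribute nothing. Data processing gives
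$$a\,\Pr\nolimits_+[n_i\ge m]\le63m\epsilon^2+\ln2\le a/2.$$
By Eq. (9), $R\ge\epsilon T/4$. Substituting $m\le2\max\{1,16T/N,R/K\}$ yields
$$R=\Omega\big(\min\{T,\sqrt{NT},T\sqrt{aK/R}\}\big),$$
which rearranges to the claim. ∎

The bound does not depend on truthfulness being exact. If lying can multiply an expert's expected number of selections by at most $\rho$, the proof holds with $N/\rho$ in place of $N$.

Nor does it depend on exploration being uniform. Suppose the learner may instead play any action it likes on at most $B\le T/8$ rounds in expectation. Replacing $R/K$ by $B$ in the proof gives $R=\Omega(T/\sqrt{1+B+T/N})$.

## 6 AN IMPROVEMENT FOR FEW EXPERTS

For small $N$, it is better to treat the experts as arms. Each round then scores only one expert, and the difficulty is to show that a higher score never hurts that expert later. We use the Tsallis weights of Audibert and Bubeck (2009), with loss estimates of exponentially distributed size.

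Assume $T\ge4N$. Set $m=2\lceil2\log_2(NT)\rceil$ and $\eta=1/(120m\sqrt T)$. For $L\in\mathbb R^N$, define
$$p_k(L)=\big(\eta(L_k-\nu)\big)^{-2},\qquad\pi_k(L)=\Big(1-\frac{N+2}T\Big)p_k(L)+\frac1T,$$
where $\nu<\min_kL_k$ is chosen so that $\sum_kp_k=1$.

> **Algorithm 2**
>
> **initialization:** $L=0$, and expert 1 is the *champion*.
>
> **for each** round, do one of the following. Here $r$ denotes the observed reward.
>
> 1. With probability $\pi_k(L)$, for each $k$: select $k$. With probability $1-r$, add $\zeta/\pi_k(L)$ to $L_k$, where $\zeta$ is a fresh exponential variable of mean one.
> 2. With probability $1/T$: select $k$ uniformly from $\{1,\dots,N\}$. Make $k$ the champion with probability $r$. Otherwise make the cyclically next expert the champion.
> 3. With probability $1/T$: select the champion.

**Theorem 7.** *Algorithm 2 is truthful, and its expected regret is $O(\sqrt{NT}\ln(NT))$.*

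*Proof.* Fix the data, and write $\ell_k=1-y_k(t)$. The vector $L$ is a Markov chain. Its transition operator on round $t$ is
$$\begin{aligned}\mathcal K_th(L)&=h(L)+\sum_k\ell_k\pi_k\,\mathbf E\big[h(L+\zeta e_k/\pi_k)-h(L)\big]\\&=h(L)+\sum_k\ell_k\int_0^\infty\pi_ke^{-\pi_ka}\,\partial_kh(L+ae_k)\,da.\end{aligned}\tag{10}$$
The second line is integration by parts. The operator preserves the class of bounded $C^1$ functions with bounded gradient, which justifies the differentiation below.

Fix $i$ and $u<t$, and let $h^*=\mathcal K_{u+1}\cdots\mathcal K_{t-1}\pi_i$. From any state at round $u$, the probability $\Pr[I_t=i]$ is affine in the vector $y(u)$. The coefficient of $y_i(u)$ is
$$-\mathbf E\big[\partial_ih^*(L+\zeta e_i/\pi_i)\big]+\frac{(1-1/T)^{t-u-1}}{NT^2}.$$
The second term comes from the champion, and is at least $1/(eNT^2)>2^{1-m}$. By Lemma 1, it suffices to prove that $\partial_ih^*\le2^{1-m}$ everywhere.

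Differentiate Eq. (10) in a direction $\theta$. Use its first line for the explicit dependence on $L$, and its second for the dependence through $\pi_k$. The result is
$$\theta\cdot\nabla\mathcal K_th(L)=\mathbf E[\theta'\cdot\nabla h(L')].$$
Here $L'$ is the next value of $L$. If no coordinate jumps, then $\theta'=\theta$. If coordinate $k$ jumps, then
$$\theta'=\theta+(1-\zeta)\,\frac{\theta\cdot\nabla\pi_k}{\pi_k^2}\,e_k.$$
Start this process at $\theta=e_i$. Then $\partial_ih^*=\mathbf E[\theta\cdot\nabla\pi_i]$, evaluated at round $t$. We show that $\theta$ stays near $e_i$.

Implicit differentiation gives
$$\theta\cdot\nabla p_k=-2\eta\,p_k^{3/2}(\theta_k-\bar\theta),\tag{11}$$
where $\bar\theta$ is the average of the $\theta_k$ with weights proportional to $p_k^{3/2}$. Hence $|\theta\cdot\nabla\pi_k|\le6\eta\pi_k^{3/2}\|\theta\|_\infty$.

Put $w=\theta-e_i$, $\Psi=4^{-m}+\sum_kw_k^m$ and $\psi=\Psi^{1/m}$, so that $\|\theta\|_\infty\le5\psi$. The increment of $w_k$ has conditional mean zero. For $d\ge2$, using $\mathbf E|1-\zeta|^d\le d!$ and $\pi_k\ge1/T$, its $d$th absolute moment is at most
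$$\pi_k\,d!\,\big(30\eta\psi/\sqrt{\pi_k}\big)^d\le\frac{d!}T\big(30\eta\sqrt T\,\psi\big)^d.$$
Hölder's inequality gives $\sum_k|w_k|^{m-d}\le N^{d/m}\psi^{m-d}\le2^d\psi^{m-d}$. Expanding the $m$th powers,
$$\mathbf E[\Psi'\mid L,\theta]\le\Psi+\frac\Psi T\sum_{d\ge2}\big(60m\eta\sqrt T\big)^d=\Big(1+\frac1{2T}\Big)\Psi.$$
So $\mathbf E\Psi\le2\cdot4^{-m}$ at round $t$.

If $\|w\|_\infty\le1/2$, then $\theta_i$ is a largest coordinate of $\theta$, and Eq. (11) gives $\theta\cdot\nabla\pi_i\le0$. Otherwise
$$\theta\cdot\nabla\pi_i\le18\eta\|w\|_\infty\le(2\|w\|_\infty)^m\le2^m\Psi.$$
Therefore $\partial_ih^*\le2^{1-m}$, and the algorithm is truthful.

For the regret, let $\hat\ell_t\ge0$ be the increment of $L$ on round $t$. The standard bound for these weights (see Zimmert and Seldin, 2021) states that, for every $i$,
$$\sum_t\big(p(t)\cdot\hat\ell_t-\hat\ell_{t,i}\big)\le\frac{2\sqrt N}\eta+\eta\sum_{t,k}p_k(t)^{3/2}\,\hat\ell_{t,k}^{\,2}.$$
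The estimate $\hat\ell_{t,k}$ is unbiased, with second moment at most $2/\pi_k\le4/p_k$. The selection law differs from $p(t)$ by at most $(N+2)/T$ in total variation. So the expected regret is at most $2\sqrt N/\eta+4\eta T\sqrt N+N+2$. ∎

Theorems 3, 6 and 7 together give the rate stated in the abstract. When $T<4N$, the term $\sqrt{NT}$ is already of order at least $T$. When $N<64$ or $T<4$, the usual $\Omega(\sqrt T)$ bound of Auer et al. (2002) replaces Theorem 6. The exact logarithmic factors remain open, including whether a truthful algorithm can reach $O(\sqrt{T\ln N})$ with full information.

## A PROOF OF LEMMA 5

Let $\epsilon=(\ln N)/q$. The lemma is trivial if $\epsilon\ge1/4$, so assume $\epsilon<1/4$. Using the principal branch, define
$$\Phi(w)=\Big(\sum_kw_k^q\Big)^{1/q},\qquad\phi_i=\partial_i\Phi=\frac{w_i^{q-1}}{\Phi^{q-1}}.$$
For $w\in U_y$, Eq. (5) gives $|\phi_i(w)|\le\frac54\phi_i(y)\le\frac54$. It also shows that $\Phi(w)/\Phi(y)$ and its reciprocal are within $0.13/q$ of one. Hence $\Phi$, $h\cdot\nabla\Phi$ and $\phi_i-f_i$ are admissible.

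We first compare $f_i$ with $\phi_i$. We have $f_i=\sigma\phi_i$, where
$$\sigma=\frac{\sum_kf_kw_k}{\Phi}=\frac{\Phi^{q-1}}{\sum_kw_k^{q-1}}.$$
At a real point $y$, Hölder's inequality gives $\sigma(y)\ge N^{-1/q}\ge1-\epsilon$. Since $\sum_kf_k=1$ and $y_k\le\Phi(y)$, for $w\in U_y$ we get
$$\Big|\frac{\sum_kf_k(w)w_k}{\Phi(y)}-1\Big|\le\frac54\sum_kf_k(y)\Big(1-\frac{y_k}{\Phi(y)}+\frac1{10q}\Big)\le\frac54\Big(\epsilon+\frac1{10q}\Big).$$
Because $1/q\le\epsilon/\ln2$, it follows that $|\sigma(w)-1|\le2\epsilon$. Thus $|\phi_i-f_i|\le2.5\,\epsilon\,\phi_i(y)$ on $U_y$.

Apply Theorem 2(b) to $\phi_i-f_i$, and then Eq. (6) to $\phi_i$. With $x=x(s)$,
$$\mathcal E_s(\phi_i-f_i)\le2.625\,\epsilon\,\phi_i(x)+\tau\le3\epsilon(\mathcal E_s\phi_i+\tau)+\tau.$$
Therefore
$$\mathcal E_sf_i\ge(1-3\epsilon)\,\mathcal E_s\phi_i-2\tau.\tag{12}$$

Let $\Phi_t=\mathcal E_{(s_1,\dots,s_t)}\Phi$, and let $F(t)$ be the vector $F$ on round $t$. Combining Eq. (7), Eq. (12) and Theorem 2(c),
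$$s_t\cdot F(t)\ge(1-3\epsilon)(\Phi_t-\Phi_{t-1})-(N+1)^2\tau.$$
We have $\Phi_0=vN^{1/q}\le(1+2\epsilon)v$. Theorem 2(b) gives $\Phi_T\ge(1-\epsilon)(v+S)-\tau$. Summing over $t$,
$$\sum_ts_t\cdot F(t)\ge(1-4\epsilon)S-3\epsilon v-1.$$
Finally, $P(t)\ge(1-1/T)F(t)$ coordinatewise and $S\le T$, so passing from $F$ to $P$ lowers this bound by at most one. Since $\epsilon v\ge2$,
$$\sum_ts_t\cdot P(t)\ge S-4\epsilon(S+v).\qquad∎$$
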